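# Lifted affine FR: deterministic polynomial-time facial reduction for fixed-degree semidefinite relaxations of network flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be the set of integer flows in a capacitated network, for example the perfect matchings of a bipartite graph. For every fixed $d$, we compute the space of all polynomial equations of degree at most $d$ that hold on $F$, in deterministic polynomial time. Adding these equations and reducing the blocks restores Slater's condition for every semidefinite programming (SDP) relaxation of $F$ written in moments of degree at most $d$. The algorithm also solves the linearization problem for costs of fixed degree on such sets. The exponent of the running time depends on $d$ through Ramsey numbers, so the result is theoretical.

**Key Words:** facial reduction, Slater's condition, affine hull, network flows, linearization problem, polynomial identity testing

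## 1 Introduction

We show that the affine hull of a lifted network flow problem can be computed in deterministic polynomial time, at every fixed level of lifting.

Facial reduction (FR) [1] regularizes an SDP by moving it to a smaller face of the cone. For a combinatorial feasible set $F$, Tunçel [16] showed that $\operatorname{aff}F$ determines the right face for the basic matrix variable. The *affine FR* method of Hu and Yang [10] replaces $\operatorname{aff}F$ by the affine hull of a linear relaxation, and loses nothing when that relaxation is integral.

Stronger relaxations need more than $\operatorname{aff}F$. A doubly nonnegative relaxation has inequalities on products of variables, and a higher moment relaxation has blocks indexed by such products. Their minimal faces are governed by the *polynomial* equations valid on $F$. Integrality of a linear relaxation does not reveal these equations. A linear optimization oracle yields all valid linear equations [6], but it cannot efficiently yield the quadratic ones (Remark 2.1).

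The same obstacle appears in the *linearization problem*, which asks whether a polynomial cost agrees on $F$ with an affine function. Earlier solutions rely on special networks.

| Feasible set | Degree | Result |
|---|---|---|
| Assignments in $K_{n,n}$ | 2 | Lifted affine hull [11], linearization [12] |
| Paths in acyclic digraphs | 2, later any fixed degree | Linearization [8, 3] |
| Cycle covers of digraphs | 2 | Sufficient conditions for linearizability [5] |
| Integer flows in any network (this paper) | Any fixed degree | Lifted affine hull and linearization |

Recent extensions of affine FR search for feasible points [9] or use local polyhedral relaxations [7]. They apply to general binary programs, but do not guarantee the minimal face in polynomial time. Valid polynomial equations have also been studied for constraint languages with suitable closure properties [2, 14].

Our main result, Theorem 3.1, provides the following for integer network flows and fixed $d$.

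- **Completeness.** We find all valid equations of degree at most $d$, together with feasible points certifying that there are no others.
- **Regularity.** Every SDP relaxation in moments of degree at most $d$, strengthened by these equations, is reduced to its smallest possible faces and receives an explicit Slater point.
- **Linearization.** Linearizability of a cost of degree at most $d$ is decided in deterministic polynomial time.

To our knowledge, no deterministic polynomial-time algorithm was known even for $d=2$ and the cycle covers of an arbitrary digraph.

We express validity of an equation as a determinantal identity, following Lovász's approach to matchings [13]. Such an identity is easy to test with randomness, and the work lies in removing the randomness. The strategy of shifting the variables and then excluding large monomials is due to Shpilka and Volkovich [15]. A related derandomization is the test for equality of principal minors in [4]. The new ingredients here are two constructions of matrices with large kernel and a lower bound on the dimension of families of matchings.

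## 2 Preliminaries

### 2.1 SDP relaxations for network flow problems

A *network flow set* is
$$F=\{x\in\mathbb Z^n \mid Ax=b,\ l\le x\le u\},\tag{1}$$
where $A$ is the node–arc incidence matrix of a loopless digraph, the data are integral, and bounds may be infinite. Examples are assignments with forbidden pairs, partitions into parts of given sizes, cycle covers, and paths in acyclic digraphs. Emptiness can be tested in polynomial time, so we assume $F\ne\emptyset$.

Fix $d\ge1$. Let $[x]_d$ be the vector of all monomials in $x$ of degree at most $d$, beginning with $1$. A *degree-$d$ SDP relaxation* of $F$ is a set
$$\mathcal K=\{y\mid y_0=1,\ Cy=0,\ \mathcal A_i(y)\succeq0\text{ for all } i\}$$
that contains $[x]_d$ for every $x\in F$. Here the $\mathcal A_i$ are finitely many linear maps into spaces of symmetric matrices. Linear inequalities are blocks of order one.

A set $\mathcal B\subseteq F$ is a *$d$-basis* if the vectors $[x]_d$, $x\in\mathcal B$, form a basis of $\operatorname{span}\{[x]_d\mid x\in F\}$. A polynomial of degree at most $d$ then vanishes on $F$ if and only if it vanishes on $\mathcal B$.

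**Remark 2.1.** Linear optimization alone cannot efficiently produce a 2-basis of a general binary set. For even $n$, let $F_0$ consist of the binary vectors with $n/2\pm1$ ones. The equation $(\sum_i x_i-n/2)^2=1$ holds on $F_0$, but fails on $F_0\cup\{z\}$ if $z$ has $n/2$ ones. In maximizing $c^Tx$, such a $z$ beats all of $F_0$ only if $c$ is positive on the support of $z$ and negative elsewhere. Each oracle call on $F_0$ therefore excludes at most one $z$, and a deterministic algorithm needs $\binom n{n/2}$ calls.

### 2.2 Facial reduction

The next observation is Tunçel's argument [16], applied to the lifted set.

**Proposition 2.1.** *Let $\mathcal B$ be a $d$-basis of $F$, and let $L$ and $\bar y$ be the affine hull and the average of $\{[x]_d\mid x\in\mathcal B\}$. Given a degree-$d$ SDP relaxation $\mathcal K$, let the columns of $V_i$ be a basis of $\operatorname{range}\mathcal A_i(\bar y)$. Then*
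$$\mathcal K\cap L=\{y\in L\mid V_i^T\mathcal A_i(y)V_i\succeq0\text{ for all }i\}.\tag{2}$$
*This set is a relaxation of $F$, and all blocks in (2) are positive definite at $\bar y$. The face $\{V_iZV_i^T\mid Z\succeq0\}$ is the smallest one containing $\mathcal A_i([x]_d)$ for all $x\in F$.*

*Proof.* The set $L$ contains every $[x]_d$ with $x\in F$, and it satisfies $y_0=1$ and $Cy=0$. Since $\mathcal A_i(\bar y)$ is an average of positive semidefinite matrices, its kernel lies in the kernel of $\mathcal A_i([x]_d)$ for each $x\in\mathcal B$. Hence it lies in the kernel of $\mathcal A_i(y)$ for each $y\in L$. This gives (2), and shows that the stated face contains all $\mathcal A_i([x]_d)$. Definiteness at $\bar y$ follows from the choice of $V_i$. Finally, any face containing all $\mathcal A_i([x]_d)$ contains $\mathcal A_i(\bar y)$, and so contains the stated face. □

As with affine FR, passing to $\mathcal K\cap L$ may remove fractional points and thus strengthen the relaxation.

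### 2.3 Linear algebra and Ramsey theory

The *corank* of a square matrix is the dimension of its kernel. We write $\chi^S$ for the incidence vector of a set $S$, and use the following standard facts.

- **Jacobi's identity.** The minor of $X^{-1}$ with rows $B$ and columns $A$ equals, up to sign, the minor of $X$ with rows $A$ and columns $B$ deleted, divided by $\det X$.
- **Rank-one updates.** If a column $a$ is outside the column space of $Q$ and a row $b$ is outside its row space, then $\operatorname{rank}(Q+ab)=\operatorname{rank}Q+1$.
- **Sign vectors.** An $h$-dimensional subspace contains at most $3^h$ vectors with entries in $\{0,\pm1\}$, because it projects injectively onto some $h$ coordinates.
- **Ramsey's theorem.** Given $p,c,k$, there is an $f$ with the following property. If the subsets of size at most $p$ of an $f$-element set are colored with $c$ colors, then within some $k$-element subset the color depends only on the size.

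## 3 Lifted affine FR

The main result is the following.

**Theorem 3.1.** *For every fixed $d$, a $d$-basis of a network flow set (1) can be computed in deterministic polynomial time.*

**Corollary 3.1.** *For fixed $d$ and a network flow set $F$, the following tasks can be done in deterministic polynomial time.*

1. *Compute a basis of the polynomials of degree at most $d$ that vanish on $F$.*
2. *Given a rational degree-$d$ SDP relaxation, compute the reduced relaxation (2) and a rational Slater point for it.*
3. *Given a rational polynomial of degree at most $d$, find an affine function that agrees with it on $F$, or conclude that none exists.*

*Proof.* Given a $d$-basis, the first and third tasks are linear systems with one equation for each basis point. The second is Proposition 2.1. □

We first reduce the theorem to matchings.

**Lemma 3.1.** *It suffices to prove Theorem 3.1 for the perfect matchings of a bipartite graph.*

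*Proof.* Find $x^0\in F$, and put $F^0=\{x\in F\mid \|x-x^0\|_\infty\le d\}$. For $x\in F$, flow decomposition gives $x-x^0=z_1+\dots+z_N$, where the $z_i$ are circulations with entries in $\{0,\pm1\}$ whose signs conform to $x-x^0$. Thus $x^0+\sum_i\varepsilon_iz_i\in F$ for all $\varepsilon\in\{0,1\}^N$.

Suppose $q$ has degree at most $d$ and vanishes on $F^0$. On $\{0,1\}^N$, the function $q(x^0+\sum_i\varepsilon_iz_i)$ is a multilinear polynomial of degree at most $d$ that vanishes whenever $\varepsilon$ has at most $d$ ones. It is therefore zero, so $q(x)=0$. Hence a $d$-basis of $F^0$ is a $d$-basis of $F$.

Subtract the lower bounds of $F^0$, and replace each arc by at most $2d$ parallel arcs of capacity one. This writes $F^0$ as an affine image of a set of binary flows, with prescribed net outflow $b'_v$ at each node $v$. Assign an arc to its tail if it carries flow, and to its head otherwise. The flow equations say that $v$ receives exactly $b'_v+\operatorname{indeg}(v)$ arcs. Make that many copies of $v$, and join each arc to all copies of its two ends.

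We obtain a bipartite graph whose perfect matchings map onto $F^0$ under an affine map. Composition with an affine map does not increase degrees, so the image of a $d$-basis contains a $d$-basis. □

From now on, $G=(U\cup V,E)$ is a simple bipartite graph with a perfect matching, and $|U|=|V|=n$. Let $X(t)$ be the $U\times V$ matrix with entry $t_e$ for each $e\in E$ and zeros elsewhere. On binary vectors it suffices to consider multilinear polynomials $q=\sum_{|S|\le d}q_S\prod_{e\in S}x_e$. Define
$$P_q(t)=\sum_M\operatorname{sgn}(M)\,q(\chi^M)\prod_{e\in M}t_e
=\sum_{|S|\le d}q_S\Big(\prod_{e\in S}t_e\frac{\partial}{\partial t_e}\Big)\det X(t),\tag{3}$$
where $M$ runs over the perfect matchings. The first expression shows that $P_q=0$ exactly when $q$ vanishes on all perfect matchings. The second evaluates $P_q$ with polynomially many determinants, and is linear in $q$.

The algorithm, which we call *lifted affine FR*, has three steps.

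- **Step 1.** Construct the test set $\mathcal H\subset\mathbb Q^E$ of Section 3.1.
- **Step 2.** Solve the linear system $P_q(t)=0$, $t\in\mathcal H$, for $q$.
- **Step 3.** Start with $\mathcal B=\emptyset$. While some $q$ vanishes on $\mathcal B$ but violates this system, add a matching on which $q\neq0$.

*Proof of Theorem 3.1.* By Theorem 4.1 below, the solutions in Step 2 are exactly the valid equations. In particular, we can test whether $q$ vanishes on all perfect matchings of any spanning subgraph of $G$.

To find the matching in Step 3, scan the edges, and delete an edge whenever a perfect matching with $q\ne0$ survives its deletion. At the end such a matching exists and uses every remaining edge, so it is the remaining graph. Each iteration adds a linearly independent lifted vector. Hence Step 3 ends with a $d$-basis after polynomially many iterations. Lemma 3.1 completes the proof. □

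### 3.1 Computing the test set

The construction uses two integers $k$ and $f$. They depend only on $d$ and are specified in Section 4.5.

For $A\subseteq U$ and $B\subseteq V$ of equal size, let $g_{A,B}(t)$ be the minor of $X(t)$ with rows $A$ and columns $B$ deleted. It is a nonzero polynomial exactly when $G-A-B$ has a perfect matching. We then call $(A,B)$ *matchable*.

Number all pairs $(A,B)$ with $|A|,|B|\le k$ by $\lambda=1,2,\dots$. For one such pair, list the matchable pairs $(A_\nu,B_\nu)$ with $A_\nu\subseteq A$ and $B_\nu\subseteq B$. There are at most $4^k$ of them. Starting from $w=0$, process them in order: choose a minimum $w$-weight perfect matching $M_\nu$ of $G-A_\nu-B_\nu$, and replace $w$ by
$$(n+1)w+\mathbf 1-\chi^{M_\nu}.$$
This makes $M_\nu$ the unique optimum and preserves all earlier unique optima. With the final $w$, define a polynomial map $\varphi_\lambda$ by
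$$\varphi_\lambda(\tau,z)_e=\tau^{w_e}\prod_{\nu:\,e\in M_\nu}z_\nu .$$

**Lemma 3.2.** *Each $g_{A_\nu,B_\nu}\circ\varphi_\lambda$ is nonzero. If some of the vectors $\chi^{M_\nu}$ are linearly independent, then the corresponding polynomials $g_{A_\nu,B_\nu}\circ\varphi_\lambda$ are algebraically independent over $\mathbb Q$.*

*Proof.* By uniqueness of the optimum, the coefficient of the lowest power of $\tau$ in $g_{A_\nu,B_\nu}\circ\varphi_\lambda$ is $\pm\prod_\mu z_\mu^{|M_\nu\cap M_\mu|}$. Its exponent vector is a row of the Gram matrix of the incidence vectors. Independent vectors give independent rows. Hence distinct monomials in the selected polynomials have distinct monomials in $z$ as their lowest coefficients. In a nontrivial linear combination of them, the terms of least order in $\tau$ cannot cancel. □

Let $\pi_\lambda(y)$ be the Lagrange polynomials on the set of indices $\lambda$, and put
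$$\Gamma(y,\tau,z)=\sum_\lambda\pi_\lambda(y)\,\varphi_\lambda(\tau,z).$$
Thus $\Gamma(\lambda,\tau,z)=\varphi_\lambda(\tau,z)$. The test set is
$$\mathcal H=\big\{\Gamma(\zeta)+\chi^T \ \big|\ \zeta\in\{0,1,\dots,n\deg\Gamma\}^{4^k+2},\ T\subseteq E,\ |T|<f\big\}.$$
There are at most $(n+1)^{2k}$ indices $\lambda$, and all weights are below $(n+1)^{4^k}$. For fixed $k$ and $f$, the set $\mathcal H$ therefore has polynomial cardinality and bit size, and can be computed in polynomial time.

## 4 Theoretical analysis

This section proves that the test set is sufficient.

**Theorem 4.1.** *For every $d$ there are $k$ and $f$ with the following property. For every bipartite graph with a perfect matching and every multilinear $q$ of degree at most $d$, if $P_q$ vanishes on $\mathcal H$, then $P_q=0$.*

A failure would make a shifted restriction of $P_q$ equal to a single monomial in many variables. Section 4.1 shows that an associated matrix then has corank at most $d$, whatever is added to its diagonal. Sections 4.2 and 4.3 produce a larger corank in two opposite situations. Section 4.4 shows that bipartite graphs allow no third situation, and Section 4.5 combines the pieces.

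For a matching $J$ with edges $i=u_iv_i$, let $E_U$ and $E_V$ be the matrices whose columns are the unit vectors of the $u_i$ and of the $v_i$, respectively. When $X(t)$ is invertible, put
$$K_J(t)=E_V^TX(t)^{-1}E_U .$$
Vectors indexed by a subset of $E$ are extended by zeros.

### 4.1 Monomials force small corank

**Lemma 4.1.** *Let $X(t^0)$ be invertible. Suppose that $P_q(t^0+s)=c\prod_{e\in J}s_e$ for all $s\in\mathbb C^J$, where $c\ne0$. Then $K_J(t^0)+D$ has corank at most $d$ for every diagonal matrix $D$.*

*Proof.* Let
$$Y(t,D)=\begin{bmatrix}X(t)&E_U\\-E_V^T&D\end{bmatrix}.$$
For invertible $D$ and $s_e=1/D_e$, we have $\det Y=\det D\cdot\det X(t+s)$. Thus
$$\det Y=\sum_M\operatorname{sgn}(M)\prod_{e\in M\cap J}(t_eD_e+1)\prod_{e\in J\setminus M}D_e\prod_{e\in M\setminus J}t_e .$$
Define $\mathcal L_e=t_e\partial_{t_e}+1-D_e\partial_{D_e}$ for $e\in J$, and $\mathcal L_e=t_e\partial_{t_e}$ otherwise. The operator $\mathcal L_e$ multiplies the term of $M$ by $\chi^M_e$. Therefore
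$$q(\mathcal L)\det Y=\det D\cdot P_q(t+s).$$
At $t=t^0$, the left side is a polynomial in $D$ that equals $c$ for all invertible diagonal $D$. So it equals $c$ for all diagonal $D$.

By Schur complementation, $Y(t^0,D)$ and $K_J(t^0)+D$ have the same corank. If this corank exceeded $d$, all partial derivatives of $\det Y$ of order at most $d$ would vanish at $(t^0,D)$. Since $q(\mathcal L)$ has order at most $d$ and polynomial coefficients, we would get $c=0$. □

### 4.2 Matrices with low-rank corners

**Lemma 4.2.** *Let $J$ be a linearly ordered matching of size $(2^r-1)\ell$, let $X(t^0)$ be invertible, and put $K=K_J(t^0)$. Assume the following.*

1. *Every $\ell\times\ell$ submatrix of $K$ whose rows all come after its columns is singular.*
2. *Every submatrix of $K_J(t)$ attains its maximum rank at $t=t^0$.*

*Then $K+D$ has corank at least $r$ for some diagonal $D$.*

*Proof.* Split $J$ into consecutive blocks $J_1,\dots,J_r$ with $|J_a|=2^{a-1}\ell$. In $K_{J\setminus J_a,J_a}$ there are $(2^{a-1}-1)\ell$ rows from earlier blocks, and the later rows have rank less than $\ell$. So this matrix has a nonzero kernel. Choose a minimal nonempty $C=C_a\subseteq J_a$ such that $K_{J\setminus C,C}$ has a nonzero kernel.

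We claim that this kernel contains a vector with no zero entry. Otherwise all kernel vectors vanish at some common $i\in C$. Put $Q=K_{J\setminus C,\,C\setminus i}$. Then the column $K_{J\setminus C,i}$ is outside the column space of $Q$, and $Qx=0$ for some $x\ne0$. Minimality of $C$ gives $K_{i,C\setminus i}\,x\ne0$, so the row $K_{i,C\setminus i}$ is outside the row space of $Q$. Adding a small $\varepsilon\neq0$ to $t^0_i$ changes $Q$ into
$$Q-\frac{\varepsilon}{1+\varepsilon K_{ii}}K_{J\setminus C,i}\,K_{i,C\setminus i},$$
which has larger rank. This contradicts the second assumption and proves the claim.

For each $a$, let $x^a$ be such a kernel vector, extended by zeros to $J$. Set $D_i=-(Kx^a)_i/x^a_i$ for $i\in C_a$, and choose the remaining diagonal entries arbitrarily. Then $(K+D)x^a=0$ for all $a$, and the $x^a$ have disjoint nonempty supports. □

### 4.3 Matrices with generic pairs

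Call a square complex matrix $R$ *pair-generic* over a field $\mathbb F\subseteq\mathbb C$ if, for all $i\ne j$, the entry $R_{ij}$ is transcendental over the field generated by $\mathbb F$ and all entries other than $R_{ij}$ and $R_{ji}$.

**Lemma 4.3.** *Define $\kappa(0,h)=0$ and $\kappa(r,h)=2\kappa(r-1,2h+r)+h+2$. Let $R$ have order $\kappa(r,h)$ and be pair-generic over $\mathbb F$. Let $\Phi$ be a matrix over $\mathbb F$ with at most $h$ rows. Then there is a diagonal matrix $\Theta$ such that*
$$(I+\Theta R)x=0,\qquad \Phi x=0\tag{4}$$
*has $r$ linearly independent solutions.*

*Proof.* We use induction on $r$; the case $r=0$ is trivial. Split the indices into $A$ and $B$ with $|B|=\kappa(r-1,2h+r)$ and $|A|=|B|+h+2$.

The equations $\Phi_Ax_A=0$ and $R_{BA}x_A=0$ have a solution space of dimension at least two. Choose a solution $x^*_A$ over $\mathbb F(R_{BA})$ with at least two nonzero entries, and set $x^*_B=0$. If $x^*_i\ne0$, pick $j\ne i$ with $x^*_j\ne0$. Then $(Rx^*)_i\ne0$, since otherwise $R_{ij}$ would lie in the field generated by $\mathbb F$, $R_{BA}$ and the other entries of row $i$.

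Put $\Theta_i=-x^*_i/(Rx^*)_i$ on the support of $x^*$, and $\Theta_i=0$ on the rest of $A$. Then $x^*$ solves (4) for *every* choice of $\Theta_B$.

Let $c$ be the corank of $Z=I+\Theta_AR_{AA}$. If $c\ge r+h$, take $\Theta_B=0$. The vectors $(x_A,0)$ with $Zx_A=0$ and $\Phi_Ax_A=0$ then suffice.

Suppose $c<r+h$, and let $\mathbb F'=\mathbb F(R_{AA},R_{AB},R_{BA})$. The equations of (4) indexed by $A$ read
$$Zx_A=-\Theta_AR_{AB}x_B .$$
They are solvable when $x_B$ satisfies $c$ homogeneous linear conditions over $\mathbb F'$, and a solution is then $x_A=Wx_B$ for a fixed matrix $W$ over $\mathbb F'$. With this substitution, the remaining equations become
$$\big(I+\Theta_B(R_{BB}+R_{BA}W)\big)x_B=0,\qquad(\Phi_B+\Phi_AW)x_B=0 .$$
The matrix $R_{BB}+R_{BA}W$ is pair-generic over $\mathbb F'$, and there are at most $2h+r$ side conditions in total. Induction gives $\Theta_B$ and $r-1$ solutions whose $B$-parts are independent. Together with $x^*$, whose $B$-part is zero, they are $r$ independent solutions. □

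### 4.4 Families of matchings

The next lemma is where the graph structure is essential.

**Lemma 4.4.** *For every positive integer $\alpha$ there is an $\ell$ such that, for every $\beta\ge0$, there is an $m\ge\ell$ with the following property. Let $G$ be bipartite, and let $A\subseteq U$ and $B\subseteq V$ have sizes $m$ and $\ell$. For each $\ell$-subset $I\subseteq A$, let $x(I)$ be the incidence vector of a perfect matching of $G-I-B$. Then some $A'\subseteq A$ satisfies*
$$\dim\operatorname{span}\{x(I)\mid I\subseteq A'\}>\alpha|A'|+\beta .$$

*Proof.* Put $\Lambda=3^{2\alpha}$ and $\ell=5\Lambda^2$. Choose an integer $c>2\alpha\ell+\beta$ with $c^2>\alpha(2c+\ell)+\beta$, and put $\omega=4c+3\ell$. Suppose that no such $A'$ exists.

Order $A$. Color each subset of size at most $2c+2\ell$ by the space of linear relations among its vectors $x(I)$, identifying each $I$ by its positions in the subset. This space is determined by the set of rows of a binary matrix with boundedly many columns. So the number of colors is bounded independently of $G$. For large $m$, Ramsey's theorem gives vertices of $A$, which we rename $1-\ell,\dots,\omega+\ell$, with the following property.

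> (H) A linear relation among the $x(I)$ that involves at most $2c+2\ell$ of these vertices remains true when they are replaced by others in the same order.

We regard each $I$ as an increasing tuple with positions $1,\dots,\ell$.

*Step 1: positions act additively.* Fix positions $p<p'$. Offer $c$ choices for position $p$, $c$ choices for position $p'$, and one choice for every other position, using the numbers $2,4,6,\dots$ in order. The resulting $c^2$ vectors involve fewer than $2c+\ell$ vertices, so they satisfy a nontrivial linear relation.

Take a term with nonzero coefficient, with entries $a$ and $a'$ in positions $p$ and $p'$. By (H), the relation survives replacing $a$ by $a+1$, or $a'$ by $a'+1$, or both. In the alternating sum of these four relations, all other terms cancel. Displaying only positions $p$ and $p'$, we obtain
$$x(a+1,a'+1)-x(a+1,a')-x(a,a'+1)+x(a,a')=0 .$$
By (H), this holds for every configuration of the same order type.

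Consequently, for $1\le a<b\le\omega$, changing position $p$ from $a$ to $b$ changes $x$ by a vector $\delta_p(a,b)$ that does not depend on the other entries. Indeed, any two admissible choices of the other entries are connected by changes of one entry at a time. These vectors have entries in $\{0,\pm1\}$, and
$$\delta_p(a,b)=\sum_{a\le g<b}\delta_p(g,g+1).$$

*Step 2: there are few kinds of positions.* By (H), the linear relations among $\delta_1(a,b),\dots,\delta_\ell(a,b)$ do not depend on $(a,b)$. Let $h$ be the dimension of their span.

Take even numbers $a_1<b_1<\dots<a_c<b_c$ in $[2,4c]$. A relation $\sum_{j,p}\xi_{jp}\,\delta_p(a_j,b_j)=0$ survives replacing one $b_j$ by $b_j+1$. Subtracting gives $\sum_p\xi_{jp}\,\delta_p(b_j,b_j+1)=0$, and hence $\sum_p\xi_{jp}\,\delta_p(a_j,b_j)=0$. So the $c$ spans form a direct sum. It can be expressed using $2c+2\ell$ vertices, whence $ch\le\alpha(2c+2\ell)+\beta$ and $h\le2\alpha$.

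Call $p$ and $p'$ equivalent if $\delta_p=\delta_{p'}$. There are at most $\Lambda$ classes. Discard the first and the last position of each class. Since $\ell=5\Lambda^2$, a run of $\Lambda$ consecutive positions remains. Denote it by $\Pi=\{p_0+1,\dots,p_0+\Lambda\}$.

*Step 3: distant changes are vertex-disjoint.* Let $p,p'\in\Pi$ and $g'>g+\ell$. We claim that no vertex meets both the support of $\delta=\delta_p(g,g+1)$ and the support of $\delta'=\delta_{p'}(g',g'+1)$.

Replace $p$ by the first position in its class and $p'$ by the last in its class. Now $p<p'$, and there is room for the intermediate positions between $g+1$ and $g'$. Hence there are four matchings with incidence vectors $x$, $x+\delta$, $x+\delta'$ and $x+\delta+\delta'$. Restricted to the edges at one vertex, each is zero or a unit vector. Zero and the unit vectors are affinely independent, so $\delta$ or $\delta'$ vanishes on those edges. This proves the claim.

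*Step 4: a conservation law is violated.* Call an edge *left* if it is in the support of some $\delta_p(g,g+1)$ with $p\in\Pi$ and $g<\Lambda$. Call it *right* if the same holds with $g>\omega-\Lambda$. Call all other edges *central*. By Step 3, no vertex meets both a left and a right edge. Vertex $1$ meets a left edge, and vertex $\omega$ meets a right edge.

For $0\le j\le\Lambda$, define a tuple $I_j$ as follows. Position $p_0+i$ holds $i$ if $i\le j$, and holds $\omega-\Lambda+i$ if $i>j$. Positions before $\Pi$ hold fixed entries below $1$, and positions after $\Pi$ hold fixed entries above $\omega$. On central edges, $x(I_j)-x(I_\Lambda)$ agrees with
$$\sigma_j=\sum_{j<i\le\Lambda}\delta_{p_0+i}(1,\omega).$$
The restrictions of $\sigma_0,\dots,\sigma_\Lambda$ to the central edges therefore have entries in $\{0,\pm1\}$. They lie in a space of dimension at most $2\alpha$, so two of them coincide. Thus $\sigma=\sigma_j-\sigma_{j'}$ vanishes on all central edges for some $j<j'$.

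Define the degree of a vector at a vertex as its sum over the incident edges. Then $\sigma$ has degree $j'-j$ at vertex $1$, degree $j-j'$ at vertex $\omega$, and degree zero elsewhere. Its restriction to the left edges thus has nonzero degree at vertex $1$ only. This is impossible, because the degrees of any vector have equal sums over $U$ and over $V$. □

### 4.5 Proof of Theorem 4.1

*Constants.* Put $r=d+1$ and $\kappa=\kappa(r,0)$. Obtain $\ell$ from Lemma 4.4 with $\alpha=2\kappa$, and then $m$ with $\beta=1+\kappa^2+2\kappa\ell$. Put
$$k=\max\{2^r\ell,\ \kappa+\ell+m\}.$$
Choose $f$ by Ramsey's theorem so that every $f$-element set has a $k$-element subset on which two given colorings are both constant: one of the $2\ell$-subsets with four colors, and one of the $\kappa$-subsets with $2^{\kappa^2}$ colors.

*A minimal monomial.* Suppose $P_q\ne0$. Let $\zeta$ have algebraically independent complex coordinates, and put $\gamma=\Gamma(\zeta)$. The polynomial $s\mapsto P_q(\gamma+s)$ is nonzero and multilinear. Let $T$ be inclusion-minimal among the supports of its monomials. Then
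$$P_q(\gamma+s)=c\prod_{e\in T}s_e\quad\text{for all }s\in\mathbb C^T,\qquad c\ne0.\tag{5}$$
By (3), $T$ is contained in a perfect matching.

If $|T|<f$, then $P_q(\Gamma(\cdot)+\chi^T)$ is a nonzero polynomial of degree at most $n\deg\Gamma$. It is nonzero somewhere on the grid defining $\mathcal H$, and we are done. We assume $|T|\ge f$ and derive a contradiction.

*Generic values.* Fix $s\in\mathbb C^T$ with coordinates algebraically independent over $\mathbb Q(\zeta)$. Any rational polynomial relation that holds at $\gamma+s_{T'}$, where $T'\subseteq T$, is an identity in $(y,\tau,z,s)$. It survives setting $s=0$ and $y=\lambda$. By Lemma 3.2, the following two statements therefore hold at every point $\gamma+s_{T'}$.

- (G1) $g_{A,B}\ne0$ for every matchable pair with $|A|\le k$. In particular, $X$ is invertible.
- (G2) For each $\lambda$, minors whose selected matchings $M_\nu$ have linearly independent incidence vectors take algebraically independent values.

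Let $D^0=\operatorname{Diag}(s)^{-1}$. Since $X(\gamma)$ and $X(\gamma+s)$ are invertible, so is $K_T(\gamma)+D^0$. Put $R=(K_T(\gamma)+D^0)^{-1}$. The Woodbury identity gives
$$K_T(\gamma+s)=D^0-D^0RD^0 .\tag{6}$$

*Two colorings.* Order $T$. Color a $2\ell$-subset with first half $I$ and second half $I'$ by recording which of $\det K_T(t)_{I,I'}$ and $\det K_T(t)_{I',I}$ vanish identically in $t$. Color a $\kappa$-subset $J$ by the set of ordered pairs of positions at which $R_{JJ}$ violates the definition of pair-genericity over $\mathbb Q$. Choose $T_1\subseteq T$ of size $k$ on which both colorings are constant.

*Case 1: one of the two determinants vanishes identically.* Take $J\subseteq T_1$ of size $(2^r-1)\ell$ and put $t^0=\gamma+s_{T\setminus J}$. After reversing the order if necessary, the first assumption of Lemma 4.2 holds. The second follows from (G1) and Jacobi's identity. So some $K_J(t^0)+D$ has corank at least $d+1$. By (5), Lemma 4.1 applies to $J$ and $t^0$, and we have a contradiction.

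*Case 2: the second color is the empty set.* Take a $\kappa$-subset $J\subseteq T_1$. By Lemma 4.3, $I+\Theta R_{JJ}$ has corank at least $r$ for some diagonal $\Theta$. Extend $\Theta$ by zeros to $T$. Then $I+\Theta R$ is block triangular and has the same corank. So does
$$(I+\Theta R)R^{-1}=K_T(\gamma)+D^0+\Theta .$$
This contradicts Lemma 4.1 for $T$ and $\gamma$.

*Case 3: neither determinant vanishes identically, and the second color contains a pair $(p,p')$.* Choose $\kappa$ consecutive groups of elements of $T_1$. Group $p$, called $S$, has $\ell$ elements. Group $p'$, called $C$, has $m$ elements. The other groups are singletons, with union $\Omega$.

For $i\in S$ and $j\in C$, the entry $R_{ij}$ is algebraic over the entries of the principal submatrices of $R$ on $\Omega\cup\{i\}$ and $\Omega\cup\{j\}$. Fix $C'\subseteq C$. By (6), all entries of $K_T(\gamma+s)_{S,C'}$ are algebraic over the following numbers:

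- the entries of $R_{\Omega\Omega}$;
- for each $i\in S\cup C'$, the entries of $R_{i\Omega}$ and $R_{\Omega i}$, together with $R_{ii}$ and $s_i$.

Hence they generate a field of transcendence degree at most $\kappa^2+2\kappa(\ell+|C'|)$.

Put $B=\{v_i\mid i\in S\}$, and write $u_I=\{u_j\mid j\in I\}$. By Jacobi's identity, adjoining $\det X(\gamma+s)$ to this field captures all values $g_{u_I,B}(\gamma+s)$ with $I\subseteq C'$ and $|I|=\ell$. These values thus have transcendence degree at most $\alpha|C'|+\beta$.

The group $S$ lies entirely before or entirely after $C$. By the assumption of this case, $(u_I,B)$ is therefore matchable for every $\ell$-subset $I\subseteq C$. Let $x(I)$ be the incidence vector of the matching selected for it in Section 3.1, under the index $\lambda$ of the pair $(u_C,B)$. By (G2),
$$\dim\operatorname{span}\{x(I)\mid I\subseteq C'\}\le\alpha|C'|+\beta\qquad\text{for every }C'\subseteq C .$$
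This contradicts Lemma 4.4 and completes the proof. □

## 5 Conclusion

For integer network flows, the lifted affine hull is computable in deterministic polynomial time at every fixed degree. One algorithm thus finds the minimal faces, a Slater point for the strengthened relaxation, and all linearizable costs, without any analysis of the particular network.

The exponent obtained here is far too large for computation. The proof also does not cover matchings in non-bipartite graphs or general totally unimodular systems. Reducing the exponent and treating these two classes deterministically are natural next questions.
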